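# The Constraints Lost by a Random-effects Approach to Regression with Categorical Predictors and Their Interactions

Claude

*Autonomous unpublished manuscript*

> Pseudo mixed model prediction (PMMP) replaces the categorical part of a regression by one free effect per observed cell. When the model omits some interactions, this may discard linear constraints on the cell effects. We determine how many. Suppose that the number of categorical variables is fixed, the sample size $N$ is comparable to the number of parameters, and cells are sampled at random with probabilities at most a constant times the uniform ones. We give a variational formula for the number of lost constraints, accurate to $o(N)$. The predictors may be dependent, and variables with few categories may interact with variables with many. For two classes of models there is a sharp threshold. Below it, with high probability, no constraint is lost. Above it, order $N$ constraints are lost, and the fraction of estimable cell means jumps from near zero to a positive constant. For a growing number of independent variables with comparable category probabilities, and all interactions up to a fixed order, the threshold is the number of parameters. With normal errors and unrestricted coefficients, the number of lost constraints determines the excess maximum risk of the best-tuned PMMP.

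## 1 Introduction

Mixed model prediction is usually applied to effects that are believed to be random (e.g., Robinson 1991). Sun, Zhang and Jiang (2024), hereafter SZJ, apply it to a fixed-effects regression with many categorical predictors. They add up the main effects and interactions in each observed cell, and predict the $K$ sums as if these were independent random effects. Their method, PMMP, thus works with $K$ quantities in place of a much longer list of coefficients.

The $K$ sums need not be free, however. For two binary variables without interaction, the four cell effects satisfy $\alpha_{11}-\alpha_{12}-\alpha_{21}+\alpha_{22}=0$, and PMMP forgets this. The issue does not arise in a saturated model, but it can arise whenever interactions are omitted. For example, the bone marrow analysis of SZJ has eight categorical variables and stops at three-way interactions. It has 166 observations, 130 observed cells and 371 predictors. It is tempting to think that nothing is lost as long as there are fewer cells than parameters. This turns out to be false, even asymptotically. We ask how many constraints are lost, and at what sample size the loss begins.

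The question concerns the rank of a random design matrix, and several special cases have been studied. For two additive variables it is the classical question of connectedness of a two-way layout. For three or more additive variables it is a version of random XORSAT (Dubois and Mandler 2002; Pittel and Sorkin 2016). Coja-Oghlan et al. (2023) give a rank formula for sparse matrices with prescribed degrees. When only the highest interaction is omitted, it is a multipartite version of the homology problem solved by Linial and Peled (2016). For many uniform binary variables, Abbe, Shpilka and Wigderson (2015) and Baldi and Vershynin (2019) proved independence up to nearly the number of parameters, and Luh (2026) reached the dimension threshold itself.

The main purpose of this paper is to treat an arbitrary list of interactions, with unequal and dependent category frequencies. The chief difficulty comes from interactions between variables with many categories and variables with few. These tie the parameters into blocks, within which the rows obey fixed linear relations. The incidence graph then has many short cycles, and the sparse-matrix formulas above do not apply. The answer depends on these relations, and not only on the numbers of parameters.

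Our proof extends the tree recursion of Bordenave, Lelarge and Salez (2011) to covariance matrices. It uses the determinant argument of Lück (1994) and a concavity property of matroid ranks due to Dughmi, Roughgarden and Yan (2011). The passage from an approximate to an exact threshold follows the strategy of Linial and Peled.

Section 2 describes the problem, and Section 3 gives an example. The asymptotic theory is in Section 4, and its consequence for risk is in Section 5. Section 6 contains some discussion. All proofs are in the supplementary material that follows it.

## 2 Cell effects and lost constraints

There are $q$ categorical variables, the $j$th having $L_j\ge2$ categories. A *cell* $c=(c_1,\dots,c_q)$ specifies one category of each, and $\mathcal C$ is the set of cells. The model is given by a family $\mathcal F$ of subsets of $\{1,\dots,q\}$, called *terms*, which together involve every variable. Observation $i$ falls in cell $c^{(i)}$, and

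$$y_i=\theta_i+\epsilon_i,\qquad \theta_i=x_i'b+w(c^{(i)}),\qquad w(c)=\sum_{S\in\mathcal F}a_S(c_S),\tag{1}$$

for $i=1,\dots,N$. Here $x_i$ holds a fixed number $m$ of continuous predictors, and $c_S=(c_j)_{j\in S}$. The functions $a_S$ are arbitrary, so a term includes its lower-order effects and the intercept. Let $p$ be the dimension of the space of functions $w$. When $\mathcal F$ consists of all subsets of size $d$, we speak of the *$d$-way model*.

Let $A$ be the design matrix of the categorical part, with an indicator column for each pair $(S,c_S)$, and let $r$ be its rank. Let $Z$ be the $N\times K$ indicator matrix of the observed cells. PMMP replaces the categorical part of (1) by $Z\alpha$, with working assumption $\alpha\sim N(0,GI_K)$. Under (1), $\alpha$ ranges over an $r$-dimensional subspace of $\mathbb R^K$. Thus **the number of lost constraints is $K-r$.** The two models allow the same values of $\alpha$ exactly when $r=K$.

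Throughout, the cells $c^{(i)}$ are drawn independently from a distribution $\pi$. We call a cell *estimable* if its row of indicators lies in the row space of $A$. This is necessary for $w(c)$ to have a linear unbiased estimator, and it is sufficient when $b$ is known. Let $\zeta$ be the $\pi$-probability of the set of estimable cells.

## 3 A worked example

Take several variables with $L$ categories each, where $L$ is large, and let all cells be equally likely. The table shows the sample size at which the loss begins. The values are derived in Section 4.1.

| Variables with $L$ categories | Interactions | $p\sim$ | Loss begins at |
|---|---|---|---|
| 2 | each with one three-category variable | $6L$ | $3L$ |
| 2 | each with each of two binary variables | $6L$ | $4L$ |
| 3 | each with one three-category variable | $9L$ | $8.26L$ |
| 3 | each with each of two binary variables | $9L$ | $8.75L$ |
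| 3 | all pairs among themselves | $3L^2$ | $2.754L^2$ |
| 4 | all pairs among themselves | $6L^2$ | $5.984L^2$ |

Above the listed size, $K-r$ is of order $N$. Below it, $K-r=o_{\rm P}(N)$, and in the last four rows $K-r=0$ with probability tending to one. In every row the loss begins while there are fewer observations than parameters. The first two rows have the same number of parameters to first order, but different thresholds. So do the next two.

## 4 Asymptotic theory

### 4.1 The number of lost constraints

We assume the following regularity conditions as $N\to\infty$.

*A1.* The number $q$ and the family $\mathcal F$ are fixed. Each variable is either *small*, with $L_j$ fixed, or *large*, with $L_j\to\infty$.

The *large part* of a term is the set $T$ of its large variables. Put $p_T=\prod_{j\in T}L_j$.

*A2.* Every large part has either $p_T\asymp N$ or $p_T=o(N)$. The set $\mathcal T$ of those with $p_T\asymp N$ has $k\ge2$ members.

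*A3.* For a constant $C$, we have $\pi(c)\le C/|\mathcal C|$ for all $c$.

Along subsequences, *A2* excludes only cases that can be handled directly. If some $p_T/N\to\infty$, almost every observation has a parameter of its own, and $K-r=o_{\rm P}(N)$. Otherwise, if $k\le1$, then $A$ is block diagonal apart from $o(N)$ columns. Assumption *A3* allows unequal frequencies, dependence and impossible cells. Under *A1*–*A3*, almost all observed cells contain a single observation. Most of the cells in the two main examples of SZJ do so too, although their theory requires the smallest group size to diverge.

Let $\mathcal S$ be the finite set of category combinations of the small variables; it is a single point if there are none. Let $s(c)\in\mathcal S$ be the combination in cell $c$.

A *block* of type $T\in\mathcal T$ is a pair $v=(T,c_T)$, and $\mathcal V$ is the set of blocks. Each cell has one block of each type, and we write $v\in c$ for these. The terms with large part $T$ contribute $z_T(s(c))'a_v$ to $w(c)$. Here $a_v$ collects the coefficients of the block, and $z_T(s)$ is a fixed nonzero vector of indicators.

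For $\lambda\in[0,\infty)^{\mathcal S}$, take independent Poisson$(\lambda_s)$ numbers of copies of the vectors $z_T(s)$. Let $\rho_T(\lambda)$ be the expected dimension of their span, and define

$$\varphi_T(\xi)=\sup_{\lambda\ge0}\Big\{\rho_T(\lambda)-\sum_s\lambda_s(1-\xi_s)\Big\},\qquad \xi\in[0,1]^{\mathcal S}.\tag{2}$$

We write $\rho_v,\varphi_v,z_{v,s}$ for $\rho_T,\varphi_T,z_T(s)$ when $v$ has type $T$. For $\xi=(\xi_{v,s})\in[0,1]^{\mathcal V\times\mathcal S}$, put

$$M(\xi)=\sum_c\pi(c)\prod_{v\in c}\xi_{v,s(c)},\qquad \Phi(\xi)=\sum_v\varphi_v(\xi_v),$$

$$\Delta_N=\max_\xi\{NM(\xi)-\Phi(\xi)\}.\tag{3}$$

**Theorem 1.** *Under A1–A3, ${\rm E}|K-r-\Delta_N|=o(N)$. If $\pi$ is uniform, the maximum in (3) is attained at a point where $\xi_{v,s}$ depends only on the type of $v$.*

The proof is in Section S1. Informally, $\xi_{v,s}$ is the probability that the data determine $z_{v,s}'a_v$.

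Suppose that $\pi$ is uniform and that $p_T$ and $\rho_T$ are the same for all $T\in\mathcal T$. The function $\rho_T$ is concave (Section S1). By symmetry, $\lambda$ may therefore be spread evenly over $\mathcal S$ in (2) when $\xi$ is constant. Write $\rho(\lambda)$ for the expected rank when the total intensity is $\lambda$. The arithmetic–geometric mean inequality then reduces (3) to

$$\Delta_N=\max_{0\le\xi\le1}\{N\xi^k-kp_T\varphi(\xi)\},\qquad \varphi(\xi)=\sup_{\lambda\ge0}\{\rho(\lambda)-\lambda(1-\xi)\}.\tag{4}$$

Thus the loss begins at $kp_T\inf_\xi\varphi(\xi)/\xi^k$. Three cases give the table of Section 3.

(a) With no small variables, $\varphi$ equals $\varphi_0(\xi)=\xi+(1-\xi)\log(1-\xi)$. The infimum is $1/2$ for $k=2$. For $k\ge3$ it is the XORSAT constant, about $0.918$ for $k=3$ and $0.997$ for $k=6$. In the $d$-way model, $k=\binom qd$.

(b) With one three-category variable, $\varphi=3\varphi_0$.

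(c) With two binary variables, there are four vectors $z_T(s)$, of rank three, and any three are independent. With $u=1-e^{-\lambda/4}$, we get

$$\rho=4u-u^4,\qquad \xi=u+u^3-u^4,\qquad \varphi(\xi)=\rho-\lambda(1-\xi),\qquad \varphi'(\xi)=\lambda .$$

Since $\lambda/4\ge u+u^2/2+u^3/3+u^4/4\ge\xi$, we have $\varphi(\xi)\ge2\xi^2$. Also $\varphi(\xi)/\xi^2\to2$ as $\xi\to0$. This gives $4L$ for $k=2$. For $k=3$, the infimum of $\varphi(\xi)/\xi^3$ is numerically $2.916$.

### 4.2 A sharp threshold

Theorem 1 leaves open whether a small number of constraints is lost. For two classes of models we can settle this. Define

$$N^*=\inf\{\Phi(\xi)/M(\xi):M(\xi)>0\},$$

which depends only on the model and on $\pi$.

*A4.* Either (a) $\mathcal T$ has three pairwise disjoint members; or (b) the model is the $d$-way model with $2\le d<q$, and all $L_j\asymp L\to\infty$.

Case (a) allows any interactions with small variables. Together, the two cases cover every unsaturated $d$-way model in three or more large variables of comparable size.

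**Theorem 2.** *Under A1–A4, $N^*\asymp N$, and the following hold for each fixed $\varepsilon>0$.*

*(i) If $N\le(1-\varepsilon)N^*$, then ${\rm P}(r=K)\to1$ and $\zeta\to0$ in probability.*

*(ii) If $N\ge(1+\varepsilon)N^*$, then, with probability tending to one, $K-r\ge\delta(N-N^*)$ and $\zeta\ge\delta$.*

*The constant $\delta>0$ depends only on the model, on $C$ and on a bound for the ratios $p_T/p_{T'}$, $T,T'\in\mathcal T$. It does not depend on $\varepsilon$.*

The proof is in Section S2. The observed cells have total probability $o(1)$, so $\zeta$ essentially concerns unobserved cells. SZJ suggest estimating the mean of such a cell by moving the relevant effects into the fixed part of the model. Below $N^*$, that mean is almost never estimable. Just above $N^*$, a fixed fraction of such means is.

### 4.3 A growing number of variables

A design in which every variable has few categories is better described by letting $q$ grow. Unequal frequencies then have no first-order effect on the threshold.

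**Theorem 3.** *Consider the $d$-way model with $d$ fixed and $q\to\infty$. Suppose that the variables are independent, and that every category has probability in $[1/(CL),C/L]$, where $C\ge1$ is fixed and $L=L(q)\ge1$ is arbitrary. If $N\le(1-\varepsilon)p$ for a fixed $\varepsilon>0$, then ${\rm P}(r=K=N)\to1$.*

The proof is in Section S3. Since $r\le p$ always, the constant 1 cannot be improved. For uniform binary variables the result is known, in the sharper forms cited in Section 1.

## 5 Maximum risk

Let $X$ have rows $(1,x_i')$, and put $H=I+hZZ'$. The PMMP estimator with variance ratio $h$ is

$$\hat\theta(h)=y-H^{-1}(y-X\hat\beta),\qquad \hat\beta=(X'H^{-1}X)^{-1}X'H^{-1}y.$$

We define $\hat\theta(\infty)$ as the limit. As in SZJ, performance is measured by ${\rm ASE}=N^{-1}|\hat\theta-\theta|^2$.

**Theorem 4.** *Fix the design. Suppose that $X$ has full column rank $m+1<r$ and that the errors are independent $N(0,\sigma^2)$. Take suprema over all coefficients in (1), and let $\hat h$ range over all data-dependent choices in $[0,\infty]$. Then*

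$$\frac{(K-1)\sigma^2}{N}\le\inf_{\hat h}\sup{\rm E}\,{\rm ASE}\{\hat\theta(\hat h)\}\le\frac{(K+m)\sigma^2}{N}.$$

*The minimax risk over all estimators lies between $r\sigma^2/N$ and $(r+m)\sigma^2/N$.*

The proof is in Section S4. Under *A1*–*A3*, the best-tuned PMMP therefore exceeds the minimax risk by $\sigma^2\Delta_N/N+o_{\rm P}(1)$. The lower bound applies, in particular, to the likelihood-based choice of $h$ in SZJ.

## 6 Discussion and concluding remark

For a given data set, $K-r$ can be computed before the responses are seen. If it is positive, the PMMP fit can be projected onto the mean space of (1). This never increases the ASE. If it is zero, the projection does nothing, and only exact replicates can supply residual degrees of freedom.

Our results have some limits. Theorems 1–3 are asymptotic, so they do not determine $r$ for the bone marrow data. Assumption *A3* excludes very heavy concentration on a few categories. Theorem 4 concerns unrestricted coefficients; when the coefficients are small, shrinkage can outweigh the lost constraints. Finally, $r=K$ means that the cell effects are unconstrained. It does not mean that an exchangeable working distribution is the best one for them.

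## Supplementary Material

We use Finner's (1992) inequality in the following form. Suppose that each $f_S\ge0$ depends on the coordinates in $S$ of a vector with independent coordinates, and that each coordinate lies in at most $\ell$ of the sets $S$. Then ${\rm E}\prod f_S\le\prod({\rm E}f_S^\ell)^{1/\ell}$.

### S1 Proof of Theorem 1

**Reductions.** Put $m_c=N\pi(c)$. Distinct $T,T'\in\mathcal T$ cannot be nested, because $p_T\asymp p_{T'}$. Hence $p_{T\cup T'}/N\to\infty$. By *A3*, for a constant $C_0$,

$$\max_v\sum_{c\ni v}m_c\le C_0,\qquad \omega:=\max_{u\ne v}\sum_{c\ni u,v}m_c\to0 .$$

Also ${\rm E}(N-K)\le CN^2/|\mathcal C|=o(N)$.

Deleting the terms whose large parts lie outside $\mathcal T$ changes $r$ by $o(N)$. Changing one row changes $r$ by at most one, so ${\rm var}(r)\le N$ by the Efron–Stein inequality. Replacing the cell counts by independent Poisson$(m_c)$ counts changes ${\rm E}r$ by at most $\sqrt N$.

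It therefore suffices to prove ${\rm E}r=N-\Delta_N+o(N)$ for the reduced Poisson design. Write $\Psi=NM-\Phi$, and let $\kappa=|\mathcal F|$, which bounds the squared length of each row.

**Step 1: a maximizer that is a fixed point.** Let $W$ be the random span in the definition of $\rho_v(\lambda)$. Differentiating the Poisson law gives

$$\partial_s\rho_v={\rm P}(z_{v,s}\notin W),$$

$$\partial_s\partial_{s'}\rho_v=-{\rm P}\big(z_{v,s},z_{v,s'}\notin W,\ W+\mathbb Rz_{v,s}=W+\mathbb Rz_{v,s'}\big).$$

For fixed $W$, the last event defines an equivalence relation on a subset of $\mathcal S$. Its indicator matrix is positive semidefinite, so $\rho_v$ is concave. This is the argument of Dughmi, Roughgarden and Yan (2011).

Define

$$\Lambda_{v,s}(\xi)=\sum_{c\ni v,\ s(c)=s}m_c\prod_{u\in c,\,u\ne v}\xi_{u,s}.$$

Call $\xi$ a *fixed point* if $\xi_v=1-\nabla\rho_v(\Lambda_v)$ for all $v$. By concavity, the supremum in (2) is then attained at $\Lambda_v$, so

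$$\varphi_v(\xi_v)=\rho_v(\Lambda_v)-\Lambda_v'(1-\xi_v).\tag{S1}$$

The function $\Psi$ is upper semicontinuous, so its maximizers form a nonempty compact set. Choose a maximizer $\xi^*$ with the largest coordinate sum. We claim that it is a fixed point.

As a function of $\xi_v$ alone, $\Psi$ equals $\Lambda_v'\xi_v-\varphi_v(\xi_v)$ plus a constant, where $\Lambda_v$ does not involve $\xi_v$. By (2), this expression is at most $\Lambda_v'1-\rho_v(\Lambda_v)$. Equality holds precisely when $\Lambda_v$ attains the supremum in (2), and it does hold at $1-\nabla\rho_v(\Lambda_v)$. It must therefore hold at $\xi_v^*$. Taking right derivatives in (2) gives $\xi^*_v\le1-\nabla\rho_v(\Lambda_v)$. The choice of $\xi^*$ forces equality.

**Step 2: a recursion on a tree.** Given vectors $z_j$ and numbers $D_j\ge0$, define a symmetric matrix $Y$ by

$$f'Yf=\min_\beta\Big\{\Big|f-\sum_j\beta_jz_j\Big|^2+\sum_jD_j\beta_j^2\Big\}.\tag{S2}$$

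This is the conditional covariance of $a\sim N(0,I)$, given the $z_j'a$ observed with independent normal errors of variances $D_j$. Formula (S2) shows the following.

- The matrix $Y$ is increasing in the $D_j$, and continuous along decreasing sequences of them.
- Multiplying each $D_j$ by at most $\gamma\ge1$ multiplies $Y$ by at most $\gamma$, in the positive semidefinite order.
- The null space of $Y$ is $W={\rm span}\{z_j:D_j=0\}$, and $Y$ is at most the projection onto $W^\perp$.

On $W^\perp$ we have $Y=(I+\sum_{D_j>0}\tilde z_j\tilde z_j'/D_j)^{-1}$, where $\tilde z_j$ is the projection of $z_j$. Let $Y^{-j}$ be the matrix obtained by omitting $j$. The Sherman–Morrison formula gives

$${\rm tr}(I-Y)=\dim W+\sum_{j:D_j>0}\frac{z_j'Y^{-j}z_j}{z_j'Y^{-j}z_j+D_j}.\tag{S3}$$

Now form a random tree whose nodes are labelled by blocks. For each $c\ni v$, a node labelled $v$ independently receives a Poisson$(m_c)$ number of observations labelled $c$. Each of these has $k-1$ child nodes, labelled by the other blocks of $c$.

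Fix $t\ge0$. Given matrices $Y_u$ at the children, assign to the node the matrix (S2), where an observation labelled $c$ supplies

$$z_j=z_{v,s(c)},\qquad D_j=t+\sum_{u\in c,\,u\ne v}z_{u,s(c)}'Y_uz_{u,s(c)}.$$

Let $\overline Y_v^{(n)}(t)$ and $\underline Y_v^{(n)}(t)$ be the matrices at a root labelled $v$, when the nodes in generation $n$ are assigned $I$ and $0$, respectively.

As $n\to\infty$, $\overline Y_v^{(n)}(t)$ decreases to a limit $Y_v(t)$, which is at least $\underline Y_v^{(n)}(t)$. By continuity along decreasing sequences, these limits satisfy the recursion. Interchanging the infima over $n$ and $t$ shows that $Y_v(t)\downarrow Y_v(0)$ as $t\downarrow0$. Put

$$U(t)=\sum_v{\rm E}\,{\rm tr}\{I-Y_v(t)\}.$$

For $t>0$ the recursion is a contraction. Suppose that $\overline Y_u\preceq e^g\underline Y_u$ at all children, with $g\ge0$, and put $\vartheta=\kappa/(\kappa+t)$. Since $\overline D_j-t\le\kappa$,

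$$\underline D_j/\overline D_j\ge1-\vartheta+\vartheta e^{-g}\ge e^{-\vartheta g}.$$

In the first step of the recursion, $\overline D_j/\underline D_j\le1+\kappa/t$. Hence

$$\overline Y_v^{(n)}(t)\preceq(1+\kappa/t)^{\vartheta^{n-1}}\,\underline Y_v^{(n)}(t).\tag{S4}$$

**Step 3: $U(0)=N-\Delta_N$.** Take $t=0$. Suppose that the children carry independent matrices $Y_u$, with laws depending only on their labels. Put $\eta_{u,s}=z_{u,s}'Y_uz_{u,s}$ and $\xi_{u,s}={\rm P}(\eta_{u,s}=0)$. Let $Y_v^+$ and $\eta^+_{v,s}$ be the outputs of one step of the recursion.

The observations with $D_j=0$ form a Poisson sample with intensities $\Lambda_v=\Lambda_v(\xi)$. Therefore

$${\rm P}(\eta_{v,s}^+=0)=1-\partial_s\rho_v(\Lambda_v).\tag{S5}$$

By (S3) and the Mecke formula for Poisson processes,

$${\rm E}\,{\rm tr}(I-Y_v^+)=\rho_v(\Lambda_v)+\sum_{c\ni v}m_c\,{\rm E}\,\frac{\eta^+_{v,s(c)}\,1_{(D_{c,v}>0)}}{\eta^+_{v,s(c)}+D_{c,v}},\tag{S6}$$

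where $D_{c,v}=\sum_{u\in c,\,u\ne v}\eta_{u,s(c)}$ and the variables in the fraction are independent.

Suppose that $\eta^+$ is replaced by $\eta$ in (S6). For fixed $c$, the fractions then add up, over $v\in c$, to the indicator that at least two of the $\eta_{v,s(c)}$ are positive. The right sides of (S6) then sum to

$$\sum_v\rho_v(\Lambda_v)+N-NM(\xi)-\sum_v\Lambda_v'(1-\xi_v).$$

At a fixed point, this equals $N-\Psi(\xi)$ by (S1). The fraction in (S6) is increasing in $\eta^+$. Consequently, if $\xi$ is a fixed point and each $\eta_{v,s}^+$ is stochastically at most $\eta_{v,s}$, then

$$\sum_v{\rm E}\,{\rm tr}(I-Y_v^+)\le N-\Psi(\xi),\tag{S7}$$

with equality if the laws agree.

First apply this to the matrices $Y_v(0)$, whose laws are preserved by the recursion. By (S5), the associated point $\xi^0$ is a fixed point. Thus $U(0)=N-\Psi(\xi^0)\ge N-\Delta_N$.

For the reverse inequality, let $Y_v^{(0)}$ be the projection onto the orthogonal complement of the span of a Poisson sample with intensities $\Lambda_v(\xi^*)$. Iterate the recursion to obtain $Y_v^{(n)}$. By (S5), ${\rm P}(\eta^{(n)}_{v,s}=0)=\xi^*_{v,s}$ for every $n$.

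The matrix $Y_v^{(1)}$ is at most a projection that has the same law as $Y_v^{(0)}$. Hence $\eta_{v,s}^{(1)}$ is stochastically at most $\eta_{v,s}^{(0)}$. The law of the output depends only on the marginal laws of the $\eta_{u,s}$, and does so monotonically. So the same ordering holds at every step, and (S7) applies at every step. Since $Y_v^{(n)}\preceq\overline Y_v^{(n)}(0)$ on a common tree,

$$\sum_v{\rm E}\,{\rm tr}\{I-\overline Y_v^{(n)}(0)\}\le N-\Psi(\xi^*)=N-\Delta_N,\qquad n\ge1 .$$

Letting $n\to\infty$ proves $U(0)=N-\Delta_N$. It also shows that $\xi^0$ is a maximizer.

If $\pi$ is uniform, permuting the categories of any variable preserves the law of the tree and permutes the coordinates of the vectors $z_T(s)$. Thus $\xi^0_{v,s}$ depends only on the type of $v$. This proves the second assertion of the theorem.

**Step 4: from the tree to the design.** For $0<t<1$, put $V(t)={\rm E}\,{\rm tr}\{A'A(tI+A'A)^{-1}\}$. We first show that

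$$|V(t)-U(t)|\le|\mathcal V|\,e_t(\omega),\tag{S8}$$

where $e_t(\omega)\to0$ as $\omega\to0$. The function $e_t$ depends only on $t$, $C_0$ and the vectors $z_T(s)$.

Explore the design breadth-first from $v$ for $n$ generations, revealing all observations that meet each processed block $u$. Couple the unrevealed Poisson counts with those of the tree. The explorations agree unless, in the tree, a new observation meets a previously discovered block other than $u$, or two new observations share a block other than $u$. When $J$ blocks have been discovered, the conditional probability of such a failure is at most $(J+kC_0)\omega$. The size of the first $n$ generations has a second moment bounded in terms of $n$, $k$ and $C_0$. The total failure probability is therefore $O_n(\omega)$.

The $v$th diagonal block of $t(tI+A'A)^{-1}$ is the posterior covariance of $a_v$, under independent standard normal coefficients and error variance $t$. If the coupling succeeds, it lies between $\underline Y_v^{(n)}(t)$ and $\overline Y_v^{(n)}(t)$. The upper bound follows by discarding the unexplored observations. The lower bound follows by revealing the coefficients of all unprocessed blocks. Together with (S4), this proves (S8).

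Next, suppose that $A$ has $n_0$ rows. The nonzero eigenvalues $\mu_i$ of $A'A$ have a positive integer product, and their sum is at most $\kappa n_0$. Hence at most $2\kappa n_0/\log(1/t)$ of them are below $\sqrt t$. This is the argument of Lück (1994). Bounding $\sum_i t/(t+\mu_i)$ gives

$$0\le{\rm E}r-V(t)\le N\psi(t),\qquad \psi(t)=\sqrt t+\frac{2\kappa}{\log(1/t)}.\tag{S9}$$

It remains to compare $U(t)$ with $U(0)$ uniformly in $N$. Fix the design probabilities, and make $\ell$ copies of every block. Replace each cell $c$ by its $\ell^k$ versions, one for each choice of copies of its blocks, each with intensity $m_c\ell^{1-k}$. The enlarged system has the same $C_0$ and the same tree recursion. Its parameters $N,|\mathcal V|,U(t),\omega$ are $\ell N,\ell|\mathcal V|,\ell U(t),\omega/\ell$.

The proofs of (S8) and (S9) apply to this system. Use them at $t$ and at $t'$, divide by $\ell$, and let $\ell\to\infty$. This yields $|U(t)-U(t')|\le N\{\psi(t)+\psi(t')\}$. Letting $t'\to0$ and returning to the original design, we obtain

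$$|{\rm E}r-U(0)|\le2N\psi(t)+|\mathcal V|\,e_t(\omega).$$

Since $|\mathcal V|=O(N)$, we conclude by letting $N\to\infty$ and then $t\to0$. ∎

### S2 Proof of Theorem 2

**Step 1: growth of $\Delta_N$.** Put $\bar\xi_v=\max_s\xi_{v,s}$. In (2), take $\lambda$ equal to $\bar\xi_v$ at a maximizing $s$ and zero elsewhere. This gives $\varphi_v(\xi_v)\ge\bar\xi_v^2/2$. The average of $\bar\xi_v^2$ over the blocks of type $T$ is therefore at most $2\Phi/p_T$.

By *A3*, $M$ is at most $C$ times the uniform average of $\prod_{v\in c}\bar\xi_v$. In case (a), keep only the three disjoint types, and use independence and the Cauchy–Schwarz inequality. In case (b), keep only the $d+1$ types contained in a fixed set of $d+1$ variables, and use Finner's inequality with $\ell=d$, noting that $\bar\xi^d\le\bar\xi^2$. We obtain

$$M\le C_1(\Phi/|\mathcal V|)^\gamma,\tag{S10}$$

with $\gamma=3/2$ in case (a) and $\gamma=(d+1)/d$ in case (b).

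Since $M\le1$, this gives $N^*\ge C_1^{-1/\gamma}|\mathcal V|$. Taking $\xi\equiv1$ gives $N^*\le C_2|\mathcal V|$. Thus $N^*\asymp N$.

If $M>0$ and $\Phi/M\le2N^*$, then (S10) gives $M\le C_1(2C_2M)^\gamma$. Hence $M\ge\delta_0$ for a constant $\delta_0>0$. Taking a sequence that minimizes $\Phi/M$, we find

$$\Delta_n=0\quad(n\le N^*),\qquad \Delta_n\ge\delta_0(n-N^*)\quad(n>N^*).\tag{S11}$$

**Step 2: estimable cells.** Sample sequentially, and let $r_n,\zeta_n$ refer to the first $n$ observations. The sequence $\zeta_n$ is nondecreasing. Observation $n+1$ fails to raise the rank with conditional probability $\zeta_n$. The martingale variance bound therefore gives, for $n<n'=O(N)$,

$$(n'-r_{n'})-(n-r_n)=\sum_{i=n}^{n'-1}\zeta_i+O_{\rm P}(\sqrt N).$$

Apply this between the sample sizes $N$ and $\lfloor N^*\rfloor$, using Theorem 1 and (S11). In (i) it gives $\zeta=o_{\rm P}(1)$. In (ii) it gives $\zeta\ge\delta_0-o_{\rm P}(1)$. Together with (S11) and Theorem 1, this proves (ii) with $\delta=\delta_0/2$.

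**Step 3: there are no small relations.** We show that for some $\delta_1>0$, with probability tending to one, no linear relation among the rows of distinct observed cells involves at most $\delta_1N$ cells.

*Case (a).* Consider a relation involving exactly $n$ observations. Every block that they meet is met at least twice. Thus $n\ge2$, and they meet at most $n'=\lfloor n/2\rfloor$ blocks of each of the three disjoint types $T_1,T_2,T_3$. For $n\le\delta_1N$ with $\delta_1$ small, the expected number of such sets is at most

$$\binom Nn C^n\prod_{i=1}^3\binom{p_{T_i}}{n'}\Big(\frac{n'}{p_{T_i}}\Big)^n\le\Big(\frac{eCN}n\Big)^n\prod_{i=1}^3\Big(\frac{en'}{p_{T_i}}\Big)^{n/2}\le\{C_3(n/N)^{1/2}\}^n .$$

If $C_3\sqrt{\delta_1}<1/2$, the sum over $2\le n\le\delta_1N$ tends to zero by dominated convergence.

*Case (b).* We use Theorem 4.1 of Aronshtam, Linial, Łuczak and Meshulam (2013); see also Linial and Peled (2017, Lemma 4.1 and its proof). Fix $f\ge2$ and $\beta>0$. Include each $(f+1)$-subset of $n$ vertices as a *face*, independently with probability $\beta/n$. A *core* is a nonempty set of faces such that no $f$-subset lies in exactly one of them. The theorem gives $\delta'>0$ for which, with probability tending to one, every core with at most $\delta'n^f$ faces contains all $f+2$ faces on some set of $f+2$ vertices.

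Fix a set $J$ of $f+1$ variables, where $d\le f<q$. Regard their categories as $n\asymp L$ vertices, and the observed values of $c_J$ as faces. Our sample can be coupled to lie, with probability tending to one, in a Poisson sample of mean size $2N$. In that sample, faces occur independently, each with probability $O(L^{d-f-1})=O(1/n)$. The cited theorem therefore applies to our faces.

Each face uses one category of each variable in $J$. Among any $f+2$ vertices, two belong to the same variable, so the exceptional configuration cannot occur. Hence, for small $\delta_1$, with probability tending to one there is no core of size at most $\delta_1N$, simultaneously for all $J$.

A relation is a function on the observed cells whose $d$-way marginal sums all vanish. Suppose that its support has size at most $\delta_1N$ and that its $f$-way marginals vanish. If one of its $(f+1)$-way marginals were nonzero, the support of that marginal would be a core of size at most $\delta_1N$. Thus its $(f+1)$-way marginals vanish too. By induction its $q$-way marginal, which is the function itself, is zero.

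**Step 4: exact independence.** In (i), the expected number of observations whose rows lie in the span of the other rows is $N{\rm E}\zeta_{N-1}=o(N)$, by Step 2. If $r<K$, Step 3 shows that there are more than $\delta_1N$ such observations, outside an event of probability $o(1)$. Markov's inequality gives ${\rm P}(r<K)\to0$. ∎

### S3 Proof of Theorem 3

The first part is a weighted form of a compression argument; compare Keevash and Sudakov (2005) and Abbe, Shpilka and Wigderson (2015).

Label the categories of each variable $0,1,\dots,L_j-1$ in decreasing order of probability. The model space has as a basis the $p$ monomials $\prod_jc_j^{g_j}$, $g\in\mathcal C$, with at most $d$ nonzero exponents.

For $\mathcal D\subseteq\mathcal C$, define $\mathcal D^*\subseteq\mathcal C$ by induction on $q$, with $\mathcal D^*=\mathcal D$ when $q=0$. Let $\mathcal D_i$ be the set of $(c_1,\dots,c_{q-1})$ having more than $i$ extensions in $\mathcal D$, and put $\mathcal D^*=\bigcup_i(\mathcal D_i)^*\times\{i\}$. Three properties follow by induction.

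1. The set $\mathcal D^*$ increases with $\mathcal D$ and is closed under lowering coordinates.
2. We have $\pi(\mathcal D^*)\ge\pi(\mathcal D)$, because any $i$ categories have at most the probability of the first $i$.
3. The monomials with exponents in $\mathcal D^*$ are linearly independent on $\mathcal D$. Indeed, suppose that a combination of degree $i$ in $c_q$ vanishes on $\mathcal D$. It has more than $i$ roots over each point of $\mathcal D_i$, so its leading coefficient vanishes on $\mathcal D_i$. This contradicts the induction hypothesis.

Take $\mathcal D$ to be the set of estimable cells for any sample of size at most $(1-\varepsilon)p$. The model has dimension at most $(1-\varepsilon)p$ on $\mathcal D$. By property 3, at least $\varepsilon p$ of its exponent vectors lie outside $\mathcal D^*$.

The assumptions give $L_j\asymp L$ and $p\asymp q^dL^d$. Only $o(p)$ exponent vectors have fewer than $d$ nonzero entries. So, for large $q$, at least $\varepsilon p/2$ of the missing vectors have exactly $d$.

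For $|S|=d$, let $E_S$ be the event that a random cell, with its coordinates outside $S$ set to zero, lies in $\mathcal D^*$. Each missing vector with support $S$ contributes at least $(CL)^{-d}$ to ${\rm P}(E_S^c)$. The average of ${\rm P}(E_S)$ over $S$ is therefore at most $1-\delta_2$, for a constant $\delta_2>0$.

By property 1, $\mathcal D^*\subseteq\bigcap_SE_S$. Finner's inequality with $\ell=\binom{q-1}{d-1}$, followed by the arithmetic–geometric mean inequality, gives

$$\zeta\le\pi(\mathcal D^*)\le(1-\delta_2)^{q/d}.\tag{S12}$$

Now choose $q'=\lfloor q/d\rfloor$ disjoint terms. The observations in a relation of size $n$ occupy at most $\lfloor n/2\rfloor$ marginal cells of each. Put $u=eC^{3d}n/L^d$, and suppose that $n\le\delta_3L^d$, with $\delta_3>0$ so small that $u\le1/2$.

Each term has at most $(CL)^d$ marginal cells, each of probability at most $(C/L)^d$. The count in Section S2 therefore bounds the probability of this occupancy by $u^{n/2}$ for each term. The terms are independent, so the expected number of such sets of observations is at most

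$$\{(eN/n)u^{q'/2}\}^n\le\{O(q^d)\,2^{1-q'/2}\}^n .$$

The sum over $n$ tends to zero. Thus, with probability tending to one, every relation involves more than $\delta_3L^d$ observations. By (S12) and the argument of Step 4 in Section S2,

$${\rm P}(r<N)\le\frac{N(1-\delta_2)^{q/d}}{\delta_3L^d}+o(1)\to0.\qquad∎$$

### S4 Proof of Theorem 4

Least squares is minimax in a normal linear model with unrestricted coefficients. Its risk is $\sigma^2/N$ times the rank of $(X,A)$, which lies between $r$ and $r+m$. The estimator $\hat\theta(\infty)$ is least squares on $(X,Z)$, whose rank is at most $K+m$. It remains to prove the lower bound for PMMP.

Let the columns of $Q$ be an orthonormal basis of the orthogonal complement of the columns of $X$, chosen so that $Q'ZZ'Q={\rm diag}(\mu_i)$. A standard identity gives $y-\hat\theta(h)=Q(Q'HQ)^{-1}Q'y$. Thus the error $\hat\theta(h)-\theta$ agrees with $\epsilon$ on the column space of $X$. Along each column $Q_i$ with $\mu_i>0$, it equals

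$$Q_i'\epsilon-\frac{Q_i'y}{1+h\mu_i}.$$

These columns, together with those of $X$, span the column space of $(X,Z)$.

Since $r>m+1$, there is a vector $\theta_0$ in the column space of $A$ with $Q'\theta_0\ne0$. Take $\theta=\tau\theta_0$, fix $\epsilon$, and let $\tau\to\infty$. If the error stays bounded along a sequence of pairs $(\tau,h)$, then $\tau/h$ stays bounded. Every limit point of the vector $\{Q_i'y/(1+h\mu_i)\}_{\mu_i>0}$ then lies on the fixed line spanned by $(Q_i'\theta_0/\mu_i)_{\mu_i>0}$. Therefore

$$\liminf_{\tau\to\infty}\ \inf_h|\hat\theta(h)-\theta|^2\ge|\Pi\epsilon|^2,$$

where $\Pi$ is a fixed orthogonal projection of rank ${\rm rank}(X,Z)-1\ge K-1$. Fatou's lemma completes the proof. ∎

## References

Abbe, E., Shpilka, A. and Wigderson, A. (2015). Reed–Muller codes for random erasures and errors. *IEEE Trans. Inform. Theory* 61.

Aronshtam, L., Linial, N., Łuczak, T. and Meshulam, R. (2013). Collapsibility and vanishing of top homology in random simplicial complexes. *Discrete Comput. Geom.* 49.

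Baldi, P. and Vershynin, R. (2019). Polynomial threshold functions, hyperplane arrangements, and random tensors. *SIAM J. Math. Data Sci.* 1.

Bordenave, C., Lelarge, M. and Salez, J. (2011). The rank of diluted random graphs. *Ann. Probab.* 39.

Coja-Oghlan, A., Ergür, A. A., Gao, P., Hetterich, S. and Rolvien, M. (2023). The rank of sparse random matrices. *Random Structures Algorithms* 62.

Dubois, O. and Mandler, J. (2002). The 3-XORSAT threshold. *Proc. 43rd FOCS*.

Dughmi, S., Roughgarden, T. and Yan, Q. (2011). From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. *Proc. 43rd STOC*.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20.

Keevash, P. and Sudakov, B. (2005). Set systems with restricted cross-intersections and the minimum rank of inclusion matrices. *SIAM J. Discrete Math.* 18.

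Linial, N. and Peled, Y. (2016). On the phase transition in random simplicial complexes. *Ann. of Math.* 184.

Linial, N. and Peled, Y. (2017). Random simplicial complexes: around the phase transition. In *A Journey Through Discrete Mathematics*, Springer. arXiv:1609.00914.

Lück, W. (1994). Approximating $L^2$-invariants by their finite-dimensional analogues. *Geom. Funct. Anal.* 4.

Luh, K. (2026). Linear independence of random Boolean tensor powers at the dimension threshold. arXiv:2609.23858.

Pittel, B. and Sorkin, G. B. (2016). The satisfiability threshold for $k$-XORSAT. *Combin. Probab. Comput.* 25.

Robinson, G. K. (1991). That BLUP is a good thing: the estimation of random effects. *Statist. Sci.* 6.

Sun, H., Zhang, J. and Jiang, J. (2024). A random-effects approach to regression involving many categorical predictors and their interactions. arXiv:2409.09355.
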